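\documentclass[twocolumn]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\sf E}}

\title{Bias in Entropy Estimation from a Single Rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract:} We give a short, self-contained proof of Sch\"urmann's exact bias formula for a one-parameter family of entropy estimators. The digamma term and the correction term of the estimator are adjacent pieces of one integral, and the binomial average merely rescales the upper limit of that integral. This gives the formula for all parameter values at once. The mean of the digamma term, which the shortest earlier derivation takes as an input, is never needed.

\bigskip

Suppose that the Shannon entropy
\begin{equation}
H=-\sum_{i=1}^M p_i\ln p_i
\end{equation}
is to be estimated from $N$ independent observations, of which $n_i$ fall into class $i$. Substituting $n_i/N$ for $p_i$ gives a value that is too small on average, by $(M-1)/2N$ to leading order \cite{miller}. No estimator is free of bias for all distributions \cite{paninski}, but Grassberger \cite{grass88,grass03} showed that much of it disappears when $\ln n_i$ is replaced by the digamma function $\psi(n_i)$ plus an alternating correction.\footnote{The only property of $\psi=\Gamma'/\Gamma$ that we use is $\psi(n)-\psi(1)=\sum_{k=1}^{n-1}1/k$.}

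Sch\"urmann \cite{sch04} extended this correction to a family with a parameter $\xi>0$ and found the exact bias of every member. His proof expands $p^q$ in a Taylor polynomial around $\xi$ and rewrites it in powers of $p/(1-p)$. It then obtains an unbiased estimator of this polynomial, as a double sum, by comparing coefficients, and finally evaluates the derivative with respect to $q$ at $q=1$.

The shortest derivation known to us is a later one by Grassberger \cite[Eqs.~(14), (23)--(26)]{grass21}, and it has two parts. The first is the case $\xi=1$. For a class with probability $p$ and count $n$, this reads
\begin{equation}
\frac{\E[n\psi(n)]}{Np}=\psi(N)+\ln p+\int_0^{1-p}\frac{t^{N-1}}{1-t}\,dt ,
\label{base}
\end{equation}
and it is quoted from a footnote of \cite{grass03}. In the second part the correction term is averaged by the binomial theorem, and the resulting integral is transformed and joined to the one in (\ref{base}). Thus the logarithm, which is the quantity to be estimated, enters through (\ref{base}), and that identity needs a proof of its own. One can derive it from the mean harmonic number of a binomial variable, computed by induction on $N$ by Knuth \cite[Sec.~1.2.7]{knuth} and Mesner \cite[Prop.~II.2]{mesner}. One can also average Euler's integral for the harmonic numbers. This classical device is an exercise in \cite{knuth} and is applied to Poisson counts in \cite[Lemma~D.4]{gorle}.

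Here we show that the division into two parts is unnecessary. We borrow Euler's integral, and we use the binomial theorem under the integral sign as Grassberger does. What we add is the observation that, up to a term independent of $n$, the correction is Euler's integral itself, continued from its usual endpoint $1$ to the endpoint $1/\xi$. The undivided integral keeps its form under averaging, so that it never has to be evaluated.

Since expectation is linear, it is enough to treat one class. We fix $N\ge1$ and $0<p\le1$, and $\E$ denotes the average over the binomial distribution
\begin{equation}
P(n)=\binom Nn p^n(1-p)^{N-n},\quad 0\le n\le N .
\end{equation}
Every expression with a prefactor $n$ is taken to be zero at $n=0$.

\medskip\noindent
{\bf Theorem} (Sch\"urmann \cite{sch04}){\bf :} For every real $\xi>0$, the estimator
\begin{multline}
\hat h(\xi,n)=\frac nN\bigg(\psi(N)-\psi(n)\\
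-(-1)^n\int_0^{1/\xi-1}\frac{t^{n-1}}{1+t}\,dt\bigg)
\label{esti}
\end{multline}
has the mean
\begin{equation}
\E[\hat h(\xi,n)]=-p\ln p+b(\xi,p),
\label{id}
\end{equation}
where
\begin{equation}
b(\xi,p)=-p\int_0^{1-p/\xi}\frac{t^{N-1}}{1-t}\,dt .
\label{b}
\end{equation}

\medskip
The integrals are oriented, and neither meets its pole, because $1/\xi>0$ and $p/\xi>0$. Adding over the classes shows that the entropy estimator $\sum_i\hat h(\xi,n_i)$ has the bias $\sum_i b(\xi,p_i)$.\footnote{The theorem extends to $p=0$ by continuity, since the left side of (\ref{id}) is a polynomial in $p$ that vanishes there.}

\medskip\noindent
{\bf Proof:} For $n\ge1$ and real $x$, put
\begin{equation}
L_n(x)=\int_0^x\frac{1-(1-u)^{n-1}}{u}\,du .
\label{L}
\end{equation}
The integrand is the polynomial $\sum_{k=1}^{n-1}(1-u)^{k-1}$, so its integral from $0$ to $1$ is $\psi(n)-\psi(1)$. With $u=1+t$, its integral from $1$ to $1/\xi$ is
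\[
-\ln\xi+(-1)^n\int_0^{1/\xi-1}\frac{t^{n-1}}{1+t}\,dt .
\]
Hence the definition (\ref{esti}) says that
\begin{equation}
\hat h(\xi,n)=\frac nN\Big(L_N(1)-L_n(1/\xi)-\ln\xi\Big).
\label{rep}
\end{equation}

Differentiating $\E[(1-u)^n]=(1-pu)^N$ gives $\E[n(1-u)^{n-1}]=Np(1-pu)^{N-1}$ for all real $u$, and in particular $\E[n]=Np$. As $\E$ is a finite sum, it follows that
\begin{align}
\E\Big[\frac nN L_n(x)\Big]
&=p\int_0^x\frac{1-(1-pu)^{N-1}}{u}\,du\nonumber\\
&=p\,L_N(px).
\label{scale}
\end{align}

The mean of (\ref{rep}) is therefore
\begin{align}
\E[\hat h(\xi,n)]
&=p\big(L_N(1)-L_N(p/\xi)-\ln\xi\big)\label{mean}\\
&=p\int_0^{1-p/\xi}\frac{1-t^{N-1}}{1-t}\,dt-p\ln\xi\nonumber\\
&=-p\ln p+b(\xi,p),\nonumber
\end{align}
where we put $t=1-u$ in (\ref{L}) and then used $\int_0^{1-p/\xi}dt/(1-t)=\ln\xi-\ln p$.
\hfill$\Box$

\medskip
The proof needs no base case because the integral (\ref{L}) starts at $u=0$, the fixed point of the map $u\mapsto pu$. If the integral is cut at $u=1$, as it is in (\ref{esti}), averaging moves the cut to $u=p$. This is the origin of the limit $1-p$, which occurs in both parts of the derivation in \cite{grass21} and cancels when they are added.

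The Taylor expansion with which \cite{sch04} begins now has a counterpart at the end. Termwise integration gives
\begin{equation}
L_n(x)=\sum_{k=1}^{n-1}\frac{1-(1-x)^k}{k},
\label{sum}
\end{equation}
so that (\ref{mean}) becomes
\begin{equation}
\E[\hat h(\xi,n)]=p\bigg(\sum_{k=1}^{N-1}\frac{(1-p/\xi)^k}{k}-\ln\xi\bigg).
\end{equation}
The bracket is the Taylor polynomial of $-\ln p$ of degree $N-1$ around $\xi$. Three values of the parameter connect these formulas with earlier results.

$\underline{\xi=1}$: The correction term is absent, and the theorem reduces to (\ref{base}). The input of \cite{grass21} is thus recovered as a consequence. Setting $\xi=1$ from the start would save only the substitution $u=1+t$ in the proof, so the whole family costs one line more than this single case.

$\underline{\xi=\frac12}$: Only odd $k$ contribute to $L_n(2)$ in (\ref{sum}), each with $2/k$. The numbers $\psi(1)-\ln2+L_n(2)$ are Grassberger's coefficients $G_n$ \cite{grass03}, and (\ref{rep}) becomes the finite sum given in \cite{sch15}. Corresponding recursions for general $\xi$ appear in \cite{grass21}, as a means of computing the estimator.

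$\underline{\xi=p}$: The two values of $L_N$ in (\ref{mean}) cancel, and $-p\ln p$ remains. This is the unbiased choice noted in \cite{sch04} and used class by class in \cite{grass21}.

\medskip
In summary, the bias formula expresses the scaling rule (\ref{scale}): averaging replaces $n$ by $N$ and $x$ by $px$. Its proof takes a finite geometric sum, one use of the binomial theorem and linear changes of variable. No induction, infinite series or limit is involved, and the same lines cover every $N\ge1$, $0<p\le1$ and $\xi>0$, including the range $\xi<p/2$ in which the Taylor series of the logarithm diverges.

\end{document}
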